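# The Worst-Case Utility-Scalability Tradeoff of Hybrid Mechanisms for Metric Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal mechanism for metric differential privacy (mDP) on $n$ points solves a linear program (LP) with $n^2$ variables. Imola et al. (UAI 2022) shrink this LP by leaving only $nr$ transition probabilities free and tying the rest to a weighted exponential mechanism. We determine how much utility such hybrid mechanisms must give up on general finite metric spaces, when loss is the worst-case expected distance between input and output.

Fix $1<c<2$, and compare the best hybrid mechanism at privacy level $c\epsilon$ with the optimal mechanism at level $\epsilon$. For $1\le r<n$, we prove that the worst-case ratio of their losses is $\Theta(\log n/\log(r+1))$, with constants depending only on $c$. A constant ratio is therefore possible exactly when $r=n^{\Omega(1)}$. The lower bound holds for every choice of free entries, even if each output may replace the exponential by its own function of distance. The upper bound chooses the free entries from a net. The original nearest-neighbor choice does not attain it: its ratio is $\Omega(\log(n/r))$ when $n/r$ is large.

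## 1 INTRODUCTION

Differential privacy [Dwork et al., 2006] limits how well an observer can distinguish two inputs to a randomized mechanism. Metric differential privacy (mDP) lets this limit depend on the distance between the inputs [Chatzikokolakis et al., 2013]. It is used to release locations [Andrés et al., 2013] and words [Feyisetan et al., 2020], where the released point should be close to the true one.

On a space of $n$ points, the most accurate mDP mechanism solves an LP with $O(n^2)$ variables and $O(n^3)$ constraints [Bordenabe et al., 2014]. Imola et al. [2022] proposed a smaller LP, ConstOPTMech. A *replacement function* selects the entries of the transition matrix to be optimized, and all other entries follow a weighted exponential mechanism. They free the entries for the $r$ nearest neighbors of each input, which leaves $O(nr)$ variables, and conjecture that little can be gained from the distant entries. They prove privacy and size bounds and evaluate utility by experiment. This leaves open how close to optimal their mechanism is, and how much a better replacement function could achieve.

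We answer both questions in the worst case. We compare a mechanism that satisfies $c\epsilon$-mDP with the optimal $\epsilon$-mDP mechanism, and call the quotient of their losses the *ratio*. Here $c\epsilon$ is the privacy level that the mechanism actually attains, so our lower bounds do not come from loose privacy accounting. Our contributions, for any fixed $1<c<2$, are as follows.

(a) We give a replacement function based on a net (Section 3). The better of the resulting LP solution and the exponential mechanism has ratio $O(\log n/\log(r+1))$ on every metric space. For any fixed $\alpha\in(0,1)$, this gives a constant ratio with $O(n^{1+\alpha})$ variables and $O(n^{2+\alpha})$ constraints.

(b) We prove a matching lower bound for every replacement function with $nr$ free entries (Section 4). This is our main result. It allows arbitrary row normalizers, a separate function of distance for each output, and approximate privacy with $\delta\le 0.01$.

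(c) We show that the nearest-neighbor replacement function has worst-case ratio $\Omega(\log(n/r))$ when $n/r$ is large. At $r=\sqrt n$, for example, its ratio is $\Omega(\log n)$, while a net gives $O(1)$ within the same LP size bounds.

The hard instances are graph metrics. We make no lower bound claim for Euclidean data.

**Related Work on Scalable mDP.** Bordenabe et al. [2014] impose the privacy constraints only on the edges of a spanner. A 3-spanner gives $O(n^{2.5})$ constraints at privacy level $3\epsilon$, but keeps $n^2$ variables. The hybrid construction of Imola et al. [2022] has since been used in the distributed methods of Qiu et al. [2024] and Oluwole et al. [2026], which minimize a prior-weighted loss. We know of no earlier worst-case analysis of the loss in terms of the number of free entries.

**Related Work on Optimal Loss.** Packing lower bounds for private mechanisms appear in Hardt and Talwar [2010], and Imola et al. [2022] give one for mDP. The closest utility guarantee to ours is due to Boedihardjo et al. [2024]. Their bounds imply that on connected metric spaces the exponential mechanism on a net has constant ratio with $c=6$. We use the same pairing of nets and packings, but it does not by itself reach $c<2$. A packing bound also cannot give our separation, since it applies to the optimal mechanism too. Graphs of large girth, which we use, were used by Manurangsi [2024] in a lower bound for private facility location.

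## 2 TECHNICAL PRELIMINARIES

Let $(\mathcal W,d)$ be a metric space with $n\ge2$ points. A mechanism is a stochastic matrix $H$ indexed by $\mathcal W\times\mathcal W$. We write $H(u,A)=\sum_{v\in A}H_{uv}$.

### 2.1 PRIVACY AND LOSS

**Definition 1 (mDP).** *A mechanism $H$ satisfies $(\epsilon,\delta)$-mDP if, for all $u,u'\in\mathcal W$ and $A\subseteq\mathcal W$,*
$$H(u,A)\le e^{\epsilon d(u,u')}H(u',A)+\delta .$$
*When $\delta=0$, we say that it satisfies $\epsilon$-mDP.*

The loss of $H$ is
$$\mathcal L(H)=\max_{u}\sum_v H_{uv}\,d(u,v).$$
Let $\mathrm{OPT}(\epsilon)>0$ be the least loss of an $\epsilon$-mDP mechanism. The exponential mechanism [McSherry and Talwar, 2007] on a nonempty set $S\subseteq\mathcal W$ outputs $v\in S$ with probability proportional to $e^{-\epsilon d(u,v)/2}$. It satisfies $\epsilon$-mDP. We write ExpMech for the case $S=\mathcal W$.

### 2.2 HYBRID MECHANISMS

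**Definition 2.** *A mechanism $H$ is* radial outside *$F\subseteq\mathcal W\times\mathcal W$ if there are numbers $X_u\ge0$ and functions $\varphi_v\ge0$ such that*
$$H_{uv}=X_u\,\varphi_v(d(u,v))\qquad\text{for all }(u,v)\notin F. \tag{1}$$
*It is* $r$-radial *if this holds with $|F|\le nr$. It is* $r$-hybrid *if, in addition, $\varphi_v(x)=Y_ve^{-ax}$ for some $a\ge 0$ and $Y_v\ge0$.*

A replacement function $I$ determines the free set $F=\{(u,v):u\in I(v)\}$. If $|F|\le nr$, the output of ConstOPTMech is $r$-hybrid for every choice of its budget and penalty parameter. The factor $X_u$ accounts for its final normalization.

The best ratio that the framework can guarantee is
$$\rho_c(n,r)=\sup_{(\mathcal W,d),\,\epsilon}\ \inf\left\{\frac{\mathcal L(H)}{\mathrm{OPT}(\epsilon)}:\ H\text{ is $r$-hybrid and satisfies $c\epsilon$-mDP}\right\},$$
where the supremum is over $n$-point spaces and $\epsilon>0$. The next two sections establish the following. All proofs are in Appendix B.

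**Theorem 1.** *For every fixed $c\in(1,2)$ and all integers $1\le r<n$,*
$$\rho_c(n,r)=\Theta\!\left(\frac{\log n}{\log(r+1)}\right),$$
*where the constants depend only on $c$.*

## 3 ATTAINING THE TRADEOFF

We first show that any private mechanism can be given exponential tails at a small cost in privacy. We then choose the outputs so that few entries lie outside those tails.

### 3.1 IMPOSING EXPONENTIAL TAILS

A column of an $\epsilon$-mDP mechanism decays at rate at most $\epsilon$. If we cap it by an exponential of slightly larger rate, the cap is attained at all distant inputs. Capping removes some mass from each row, which we restore by scaling up the uncapped entries. Rescaling with clipping is also used in locally private sampling [Park et al., 2024]. Here we must also show that the scale factor varies slowly with the input.

**Lemma 1.** *Let $f$ be an $\epsilon$-mDP mechanism with $\mathcal L(f)\le L'$. Let $0<\eta\le1$ and $a=(1+\eta)\epsilon$. There are an $a$-mDP mechanism $M$ and weights $Y_v\ge0$ such that $M\le\frac87f$ entrywise, $Y_v=0$ for every zero column of $f$, and*
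$$M_{uv}=Y_ve^{-ad(u,v)}\qquad\text{whenever}\qquad \epsilon d(u,v)\ge \frac{24\epsilon L'}{\eta^2}+\frac17 .$$

### 3.2 CHOOSING THE REPLACEMENT FUNCTION

Order the points by farthest-first traversal [Gonzalez, 1985]: start anywhere, and repeatedly add a point farthest from those already chosen. Let $S$ be the longest prefix of this order such that
$$\sum_{v\in S}e^{-\epsilon d(u,v)}\le\frac43\qquad\text{for all }u\in\mathcal W. \tag{2}$$
This set can be computed without knowing $\mathrm{OPT}(\epsilon)$. A packing argument shows that it is dense enough.

**Lemma 2.** *Let $L=\mathrm{OPT}(\epsilon)$. There is a set $S_0\subseteq S$ whose points are more than $8L$ apart, such that every point of $\mathcal W$ is within $8L$ of $S_0$.*

---

**Algorithm 1: NetOPTMech**

**Data:** Space $(\mathcal W,d)$ and parameters $\epsilon,c,r$.
**Result:** A transition matrix.

1. Compute $S$.
2. Let $I(v)$ consist of the inputs $u$ for which $v$ is among the $r$ points *of $S$* nearest to $u$. Break ties arbitrarily, and use all of $S$ if $|S|\le r$.
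3. Minimize $\mathcal L(M)$ over weights $Y\ge0$ and stochastic matrices $M$ that satisfy $c\epsilon$-mDP and
$$M_{uv}=Y_ve^{-c\epsilon d(u,v)}\quad\text{for }u\notin I(v).$$
4. Return the solution if it exists and has smaller loss than ExpMech. Otherwise return ExpMech.

---

**Theorem 2.** *Let $1<c\le2$ and $1\le r<n$. On every $n$-point metric space, NetOPTMech solves one LP with $O(nr)$ variables and $O(n^2r)$ constraints. Its output $H$ is $r$-hybrid, satisfies $c\epsilon$-mDP, and has*
$$\mathcal L(H)\le\frac{1300}{(c-1)^2}\cdot\frac{\ln n}{\ln(r+1)}\cdot\mathrm{OPT}(\epsilon).$$
*If $\epsilon\,\mathrm{OPT}(\epsilon)\le(c-1)^2\ln(r+1)/650$, then $\mathcal L(H)\le11\,\mathrm{OPT}(\epsilon)$.*

Table 1 compares this guarantee with the other LP-based methods.

| Method | Privacy | Variables | Constraints | Worst-case ratio |
|---|---|---|---|---|
| Optimal LP | $\epsilon$ | $O(n^2)$ | $O(n^3)$ | $1$ |
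| Spanner LP | $3\epsilon$ | $O(n^2)$ | $O(n^{2.5})$ | at most $1$ |
| ConstOPTMech, nearest neighbors | $c\epsilon$ | $O(nr)$ | $O(n^2r)$ | $\Omega(\log(n/r))$ for large $n/r$ |
| NetOPTMech | $c\epsilon$ | $O(nr)$ | $O(n^2r)$ | $\Theta(\log n/\log(r+1))$ |

Table 1: LP sizes and ratios for fixed $1<c<2$. The last two ratios are proved here.

**Larger Privacy Budgets.** For $c>2$, no free entries are needed. We record this variant of the net mechanism analysis of Boedihardjo et al. [2024] to show why Theorem 1 stops at 2.

**Proposition 1.** *For $c>2$, we have $\rho_c(n,0)\le 12+8c/(c-2)$.*

## 4 LOWER BOUNDS

Consider a $D$-regular graph of large girth with $e^\epsilon$ slightly larger than $D$. An accurate mechanism can afford to report each neighbor of its input with probability about $1/D$. Now place a new point midway along a few edges at every vertex. If a midpoint reports one endpoint, then $c\epsilon$-mDP forces the other endpoint to report it with probability about $D^{-c/2}$. For $c<2$, this is much larger than $1/D$.

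The optimal mechanism pays this price only on the few special edges. A radial mechanism cannot distinguish those edges from the others. It must either free many entries per vertex or pay on all $D$ edges, which exceeds the mass of a row.

Three things must be added to obtain a proof. A midpoint could report itself, so we replace special edges by small cliques that carry many different midpoints. The factors $X_u$ could distinguish the special neighbors, so we use an expander. Finally, the free entries could be concentrated on the vertex rows, so we duplicate those rows.

### 4.1 THE METRIC SPACE

Fix $c\in(1,2)$ and set
$$\ell=\min\{c-1,\tfrac12\},\qquad \theta=1-c(1-\ell)>0 .$$
Let $J,k\ge1$ be integers, and let $D\ge\max\{J^3,D_0(c)\}$ be even. Choose a prime $h\in[10\ln D,20\ln D]$, and put
$$m=225D,\qquad \epsilon=\ln(4D/\ell).$$
Since $\ell\le\frac12$, we have $e^{\epsilon\ell}\le3\sqrt D$. Since $J\le D^{1/3}$, we can choose $D_0(c)$ large enough to ensure
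$$h^{h/10}\ge m,\qquad 6Jh^4\le\sqrt D,\qquad 10^4J(h^2+1)\le D,\qquad Jm+1\le D^2/2, \tag{3}$$
$$\ell D^\theta>800(h^2+1). \tag{4}$$

Let $G$ be a $D$-regular graph on a set $V$ of $N$ vertices. We require girth greater than $4k+4$, and that every adjacency eigenvalue except the top one have absolute value at most $2\sqrt D$. Appendix A supplies such graphs.

**Blocks.** Decompose $G$ into $D/2$ two-factors, select $Jh^2$ of them, and orient their cycles. This gives permutations $\sigma_{j,x}$ of $V$, indexed by $j\in[J]$ and $x\in\mathbb F_h^2$. For $t\in V$ and $j\in[J]$, define the *block*
$$Q(t,j)=\{t\}\cup\{\sigma_{j,x}(t):x\in\mathbb F_h^2\}.$$
Its *owner* is $t$, and its *spokes* are the edges $\{t,\sigma_{j,x}(t)\}$. Different blocks have disjoint sets of spokes. All other edges of $G$ are *plain*. Each vertex lies in $J(h^2+1)$ of the $NJ$ blocks and meets $2Jh^2$ spokes.

**Probes.** Let $U_1,\dots,U_m\subseteq\mathbb F_h^2$ be the graphs of distinct polynomials of degree at most $h/10$, as in the designs of Nisan and Wigderson [1994]. There are enough polynomials by (3). Each $U_i$ has $h$ points, and two of them share at most $h/10$.

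We build a weighted graph $\Gamma$ as follows. Give each plain edge length 1, and make each block a clique with edges of length 1. To each block $Q(t,j)$, add $m$ new points called *probes*. The $i$th probe is joined to the owner $t$ by an edge of length $\ell$. It is joined to its *contacts* $\sigma_{j,x}(t)$, $x\in U_i$, by edges of length $1-\ell$.

Let $d_\Gamma$ be the shortest-path metric. We reserve the word *vertex* for elements of $V$. A *cell* is either a plain edge or a block together with its probes and their edges. By the girth condition, two cells share at most one vertex. Every path between distinct vertices has length at least 1.

**Copies.** Given $n\ge ND^2$, form $\mathcal W$ from the probes and from $b$ or $b+1$ copies of each vertex, so that there are exactly $n$ points. By (3),
$$b\ge n/N-Jm-1\ge n/(2N). \tag{5}$$
Write $\bar v$ for the point of $\Gamma$ underlying $v\in\mathcal W$. Distinct copies of one vertex are at distance $\ell/2$. Otherwise, $d(u,v)=d_\Gamma(\bar u,\bar v)$. This is a metric because all nonzero distances in $\Gamma$ are at least $\ell$.

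### 4.2 THE SEPARATION

A short random walk that favors blocks over plain edges is both private and accurate.

**Lemma 3.** *On this space, $\mathrm{OPT}(\epsilon)\le2\ell$.*

A radial mechanism needs on the order of $J$ free entries per vertex to imitate it.

**Proposition 2.** *Let $H$ satisfy $(c\epsilon,0.01)$-mDP on this space and be radial outside $F$. Suppose that one can choose a representative copy of each vertex so that*
$$F_V=\{(s,v)\in F:\ s\text{ is a representative and }\bar v\ne\bar s\}$$
*has at most $JN/20$ elements. Then $\mathcal L(H)>k/20$.*

Taking $J=40r$, and taking $k$ as large as $n$ permits, gives the main lower bound.

**Theorem 3.** *There is an absolute constant $\gamma>0$ with the following property. For each $c\in(1,2)$ there is an integer $r_0(c)$ such that, whenever $r_0(c)\le r\le n^\gamma$, some $n$-point metric space and some $\epsilon>0$ satisfy*
$$\mathcal L(H)\ge\frac{\gamma}{c-1}\cdot\frac{\ln n}{\ln r}\cdot\mathrm{OPT}(\epsilon)$$
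*for every $r$-radial mechanism $H$ that satisfies $(c\epsilon,0.01)$-mDP.*

Rescaling the metric gives the same statement for any prescribed $\epsilon$. The coefficient $\gamma/(c-1)$ stays bounded away from zero as $c$ approaches 2, although $r_0(c)$ grows.

For the nearest-neighbor rule, the free entries in the vertex rows can all be spent on copies.

**Theorem 4.** *For each $c\in(1,2)$ there are $\gamma_c,n_c>0$ such that, whenever $r\ge1$ and $n\ge n_cr$, some $n$-point metric space and some $\epsilon>0$ satisfy*
$$\mathcal L(H)\ge\gamma_c\ln(n/r)\cdot\mathrm{OPT}(\epsilon)$$
*for every $(c\epsilon,0.01)$-mDP mechanism $H$ that is radial outside $\{(u,v):v\text{ is one of the $r$ nearest neighbors of }u\}$.*

## 5 CONCLUSION

For fixed $1<c<2$, the best worst-case ratio of a hybrid mechanism with $nr$ free entries is $\Theta(\log n/\log(r+1))$. Choosing neighbors from a net, with the exponential mechanism as a fallback, attains this ratio. No other replacement function or function of distance improves its order.

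We have not determined the dependence on $c$ as $c\to1$, where our bounds differ by a factor of order $1/(c-1)$. Nor have we determined the ratio at $c=1$ or $c=2$. It would also be useful to know whether Euclidean spaces admit a better tradeoff.

## A EXPANDERS OF LARGE GIRTH

We use the following classical results.

1. Every regular graph of even degree $D$ decomposes into $D/2$ edge-disjoint two-factors, that is, spanning 2-regular subgraphs [Petersen, 1891].
2. Let $p,q\equiv1\pmod 4$ be primes, with $q>p$ and $p$ a quadratic residue modulo $q$. There is a $(p+1)$-regular graph on $q(q^2-1)/2$ vertices with girth at least $2\log_pq$, all of whose eigenvalues except the top one have absolute value at most $2\sqrt p$ [Lubotzky et al., 1988].
3. There is an absolute constant $C_0$ such that, for every integer $a\ge2$, some prime $q\equiv1\pmod a$ is at most $a^{C_0}$ [Linnik, 1944].
4. For all large $x$, the interval $[x,2x]$ contains a prime congruent to 1 modulo 4. This follows from the prime number theorem for progressions.

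Given a prime $p\equiv1\pmod4$ and $k\ge1$, let $q$ be the least prime congruent to 1 modulo $4p^{2k+2}$. By quadratic reciprocity, $p$ is a residue modulo $q$. Also, $2\log_pq>4k+4$. Hence the graph required in Section 4.1 exists for $D=p+1$, with
$$ND^2\le D^{C_1k} \tag{6}$$
for an absolute constant $C_1\ge1$.

## B OMITTED PROOFS

### B.1 UPPER BOUNDS

**Proof of Lemma 1.** Put $\beta=\eta/8$ and $x=L'/\beta$. By Markov's inequality, each row of $f$ has mass at most $\beta$ at distances greater than $x$. Define
$$Y_v=\frac{f_{vv}\,e^{(a+\epsilon)x}}{1-\beta},\qquad K_{uv}=Y_ve^{-ad(u,v)}.$$
If $d(u,v)\le x$, then the privacy of $f$ gives
$$K_{uv}\ge \frac{f_{vv}e^{\epsilon x}}{1-\beta}\ge\frac{f_{uv}}{1-\beta}. \tag{7}$$
The continuous function $\psi\mapsto\sum_v\min\{\psi f_{uv},K_{uv}\}$ is at most 1 at $\psi=1$. By (7), it is at least 1 at $\psi=1/(1-\beta)$. Choose $\psi_u\in[1,1/(1-\beta)]$ at which it equals 1, and set
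$$M_{uv}=\min\{\psi_uf_{uv},K_{uv}\}.$$
Then $M$ is stochastic and $M\le\frac87f$.

*Tails.* We have $(a+\epsilon)x\le24\epsilon L'/\eta$ and $\ln\frac1{1-\beta}\le\eta/7$. At the distances in the statement, it follows that
$$K_{uv}\le f_{vv}e^{-\epsilon d(u,v)}\le f_{uv}.$$
Hence $M_{uv}=K_{uv}$ there.

*Privacy.* Take $u,u'$ with $\psi_u\ge\psi_{u'}$. Write $\Delta=d(u,u')$ and $\tau=\ln(\psi_u/\psi_{u'})\le1/7$. Since $f$ and $M$ are stochastic,
$$\psi_u-1=\sum_v(\psi_uf_{uv}-K_{uv})_+, \tag{8}$$
and the same holds for $u'$. Let $A$ be the set of $v$ with a positive term in (8). By (7), $f(u,A)\le\beta$. For $v\in A$,
$$
\begin{aligned}
(\psi_{u'}f_{u'v}-K_{u'v})_+&\ge e^{-a\Delta}(\psi_{u'}f_{u'v}-K_{u'v})\\
&\ge e^{-\tau-(a+\epsilon)\Delta}\psi_uf_{uv}-K_{uv}\\
&\ge \psi_uf_{uv}-K_{uv}-(\tau+3\epsilon\Delta)\psi_uf_{uv}.
\end{aligned}
$$
Summing over $A$ gives $\psi_u-\psi_{u'}\le\beta\psi_u(\tau+3\epsilon\Delta)$. Therefore
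$$\tau/2\le1-e^{-\tau}\le\beta(\tau+3\epsilon\Delta).$$
As $\beta\le1/8$, this yields $\tau\le8\beta\epsilon\Delta=\eta\epsilon\Delta$. Both $\psi_uf_{uv}$ and $K_{uv}$ thus change by a factor of at most $e^{a\Delta}$ between $u$ and $u'$. So does their minimum. ∎

**Proof of Lemma 2.** Let $S_0$ be the shortest prefix of the traversal that has every point within $8L$ of it. By the farthest-first rule, its points are more than $8L$ apart. The closed balls $B(v,4L)$, $v\in S_0$, are therefore disjoint.

Let $M^*$ be an optimal $\epsilon$-mDP mechanism. Markov's inequality gives $M^*(v,B(v,4L))\ge3/4$. For every $u$,
$$1\ge\sum_{v\in S_0}M^*(u,B(v,4L))\ge\frac34\sum_{v\in S_0}e^{-\epsilon d(u,v)}.$$
Thus $S_0$ satisfies (2), and so $S_0\subseteq S$. ∎

**Proof of Theorem 2.** Both possible outputs are $r$-hybrid and satisfy $c\epsilon$-mDP.

The LP is reduced by the substitution of Imola et al. [2022, Theorem 1]. Privacy constraints between two fixed entries follow from the triangle inequality. Those between one free entry and the fixed entries of its column reduce to two inequalities involving $Y_v$. At most $\sum_v|I(v)|^2\le n^2r$ privacy constraints remain. Loss, nonnegativity and row sums add $O(nr)$ constraints.

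For the loss, put $L=\mathrm{OPT}(\epsilon)$ and $\eta=c-1$.

*Case 1: $\epsilon L\le\eta^2\ln(r+1)/650$.* Let $f$ run $M^*$ and round its output to a nearest point of $S$. Then $f$ satisfies $\epsilon$-mDP, and $\mathcal L(f)\le9L$ by Lemma 2. Lemma 1 gives a $c\epsilon$-mDP mechanism $M$ with loss at most $72L/7<11L$.

An entry $M_{uv}$ can differ from $Y_ve^{-c\epsilon d(u,v)}$ only if $v\in S$ and
$$\epsilon d(u,v)<\frac{216\epsilon L}{\eta^2}+\frac17\le\frac13\ln(r+1)+\frac17 .$$
By (2), the number of points of $S$ this close to $u$ is at most
$$\tfrac43e^{1/7}(r+1)^{1/3}<r+1,$$
where we used $\frac43e^{1/7}<2^{2/3}$. They are therefore among the $r$ points of $S$ nearest to $u$. Hence $M$ is feasible for the LP, and $\mathcal L(H)\le11L$. Since $r<n$, this also implies the general bound.

*Case 2: $\epsilon L>\eta^2\ln(r+1)/650$.* The normalizer $Z_u$ of ExpMech is at least 1. The entropy of row $u$ equals $\frac\epsilon2\mathbb E\,d(u,v)+\ln Z_u$ and is at most $\ln n$. Thus
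$$\mathcal L(\text{ExpMech})\le\frac{2\ln n}{\epsilon}\le\frac{1300\,L\ln n}{\eta^2\ln(r+1)}. \qquad∎$$

**Proof of Proposition 1.** Let $f$ round the output of $M^*$ to a nearest point of $S_0$. Then $\mathcal L(f)\le9L$, and $f_{vv}\ge3/4$ for $v\in S_0$. By privacy,
$$\sum_{v\in S_0}d(u,v)e^{-\epsilon d(u,v)}\le\frac43\sum_vd(u,v)f_{uv}\le12L.$$
Let $H$ be the exponential mechanism on $S_0$ with budget $c\epsilon$, and put $a=c\epsilon/2$. Its normalizers are at least $e^{-8aL}$. Hence $H_{uv}\le e^{-\epsilon d(u,v)}$ whenever
$$d(u,v)\ge\frac{8aL}{a-\epsilon}=\frac{8cL}{c-2}.$$
Outputs at these distances contribute at most $12L$ to the loss. The others contribute at most $8cL/(c-2)$. ∎

### B.2 LOWER BOUNDS

**Proof of Lemma 3.** Consider the following walk on $V$. It moves to each plain neighbor with probability $e^{-\epsilon}$, moves to each other vertex in a common block with probability $e^{-\epsilon(1-\ell)}$, and otherwise stops. By (3), the total probability of moving is at most
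$$e^{-\epsilon}\bigl(D+2Jh^4e^{\epsilon\ell}\bigr)\le\frac{\ell}{4D}\bigl(D+6Jh^4\sqrt D\bigr)\le\frac\ell2 .$$
The expected number of steps is therefore at most $\ell$.

Let $P_t$ be the law of the final vertex when the walk starts at $t$. For a probe $z$ with owner $t$, let $P_z=P_t$. On input $u$, the mechanism draws a vertex from $P_{\bar u}$ and outputs a fixed copy of it. The input is within $\ell$ of the fixed copy of the starting vertex, and each step has length 1. So the loss is at most $2\ell$.

Conditioning on the first step gives $P_t\ge e^{-\epsilon}P_s$ for plain neighbors, and $P_t\ge e^{-\epsilon(1-\ell)}P_s$ for vertices in a common block. The second inequality also covers the edge between a probe and a contact, in both directions. Thus along every edge of $\Gamma$ of length $\lambda$, the laws differ by a factor of at most $e^{\epsilon\lambda}$. Multiplying along shortest paths, and using $d(u,v)\ge d_\Gamma(\bar u,\bar v)$, proves $\epsilon$-mDP. ∎

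The proof of Proposition 2 uses the fact that the cells are locally arranged as a tree.

**Lemma 4.** *Let $w$ be a point of $\Gamma$.*

*(i) If $s\in V$ and $d_\Gamma(s,w)\le k+1$, then at most one cell contains the first edge of a shortest path from $s$ to $w$.*

*(ii) Let $g$ be a vertex of a cell $C$, with $d_\Gamma(g,w)\le k$. If no shortest path from $g$ to $w$ has its first edge in $C$, then $d_\Gamma(s,w)=1+d_\Gamma(g,w)$ for every other vertex $s$ of $C$.*

*Proof.* We first show that every cycle of $\Gamma$ of length at most $2k+2$ lies in one cell. Otherwise, split the cycle into maximal arcs that each lie in one cell. Each arc joins two distinct vertices, so it has length at least 1, and there are at most $2k+2$ arcs. Replace each arc by the plain edge, or by the path of one or two spokes, that joins its ends in that cell. Consecutive cells have no edge of $G$ in common. We obtain a nonempty closed non-backtracking walk in $G$ with at most $4k+4$ edges, contradicting the girth.

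For (i), take two shortest paths that start in different cells, and follow them until they first meet again. They form a cycle of length at most $2k+2$ that uses two cells.

For (ii), it suffices to show that a shortest path $P$ from $s$ to $w$ passes through $g$. Suppose it does not. Then $w\ne g$. Let $P'$ be a shortest path from $g$ to $w$, and let $g'$ be its second point. The edge $gg'$ is outside $C$, so $g'\ne s$. The union of $P$ and $P'$ contains a path from $s$ to $g'$ that avoids $g$. Adding the edges $g'g$ and $gs$ gives a cycle of length at most $(k+1)+k+1$ that uses two cells. ∎

**Proof of Proposition 2.** Identify each vertex with its representative, and suppose that $\mathcal L(H)\le k/20$.

*Step 1: Equal distances.* For distinct vertices $s,g$ in a common cell, say that $s$ *sees* $v\in\mathcal W$ *through* $g$ if
$$d_\Gamma(g,\bar v)\le k\qquad\text{and}\qquad d_\Gamma(s,\bar v)=1+d_\Gamma(g,\bar v).$$
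In this case $\bar v\ne s$, so $d(s,v)=1+d_\Gamma(g,\bar v)$. Moreover, the edge $sg$ starts a shortest path to $\bar v$. Lemma 4 gives two facts.

- **(S1)** If $s$ sees $v$ through $g$, then the pair $(s,v)$ determines the cell containing the edge $sg$.
- **(S2)** If $d_\Gamma(g,\bar v)\le k$, then all but at most one of the plain neighbors of $g$ see $v$ through $g$.

For a block $Q$ and an output $v$, define the *gate* $g(Q,v)$. It is the owner of $Q$ if $v$ is a probe of $Q$. Otherwise it is a vertex of $Q$ nearest to $\bar v$, with ties broken in a fixed way. We need one more fact.

- **(S3)** Let $z$ be a probe of $Q$, and let $v\ne z$ satisfy $d(z,v)\le k$. Then at least $9/10$ of the contacts of $z$ see $v$ through $g=g(Q,v)$.

To prove (S3), suppose first that $v$ is a probe of $Q$. Then $d_\Gamma(g,v)=\ell$. A contact of $z$ that is not a contact of $v$ is at distance 1 from every neighbor of $v$, and so at distance $1+\ell$ from $v$. The two probes share at most $h/10$ contacts.

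Now suppose that $v$ is not a probe of $Q$. A path from $z$ to $\bar v$ passes through $Q$, so $d_\Gamma(g,\bar v)\le k$. A shortest path from $g$ to $\bar v$ cannot start in the cell of $Q$, because it would reach a vertex of $Q$ nearer to $\bar v$. By Lemma 4(ii), every contact other than $g$ sees $v$ through $g$. As $h\ge10$, this proves (S3).

*Step 2: A random experiment.* Let $T\subseteq V$ consist of $\lfloor N/20\rfloor$ vertices with the largest factors $X_s$ in (1). Since $N>D\ge 100$, we have $|T|\ge N/25$. Call a vertex *poor* if it has fewer than $D/50$ neighbors in $T$ in the graph $G$. If $A_G$ is the adjacency matrix, the eigenvalue bound gives
$$\Bigl\|A_G\mathbf 1_T-\frac{D|T|}{N}\mathbf 1\Bigr\|_2^2\le4D|T|\le \frac{DN}{5}.$$
Each poor vertex contributes at least $(D/50)^2$ to the left side. So there are at most $500N/D$ poor vertices.

Choose a uniformly random block $Q$ and a uniformly random probe $z$ of $Q$. Given $z$, independently choose a uniformly random contact $y$ of $z$ and an output $v$ from row $z$ of $H$. Put $g=g(Q,v)$.

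Each block is chosen with probability $1/(NJ)$, and each vertex lies in $Q$ with probability $(h^2+1)/N$. The contact $y$ is uniform on $V$, because every $\sigma_{j,x}$ is a permutation. We bound seven bad events.

1. *$d(z,v)>k$.* By Markov's inequality, the probability is at most $1/20$.

2. *$v=z$.* If $t$ owns $Q$, then $H_{zz}\le e^{c\epsilon\ell}H_{tz}+0.01$, and $e^{c\epsilon\ell}\le9D$. Averaging over the $m$ probes of $Q$ bounds the probability by $9D/m+0.01=1/20$.

3. *Neither of the first two events occurs, but $y$ does not see $v$ through $g$.* By (S3), the probability is at most $1/10$.

4. *$y$ sees $v$ through $g$, and $(y,v)\in F$.* The pair $(y,v)$ then belongs to $F_V$, and it determines $Q$ by (S1). The probability is at most $|F_V|/(NJ)\le1/20$.

5. *$y\in T$.* The probability is at most $1/20$.

6. *$g$ is poor.* Since $g\in Q$, the probability is at most $500(h^2+1)/D\le1/20$, by (3).

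7. *At least $D/200$ plain neighbors $s$ of $g$ see $v$ through $g$ and have $(s,v)\in F$.* Each such pair $(s,v)$ belongs to $F_V$ and determines $g$ by (S1). Hence at most $200|F_V|/D\le10JN/D$ pairs $(g,v)$ have this property. Each occurs with probability at most $(h^2+1)/N$, since it requires $g\in Q$. The total is at most $10J(h^2+1)/D\le1/20$.

Let $Z(z,y)$ be the set of outputs $v$ for which none of these events occurs. The bounds sum to $0.4$, so
$$\mathbb E\,H(z,Z(z,y))\ge0.6. \tag{9}$$

*Step 3: Transferring mass to plain neighbors.* Fix $v\in Z(z,y)$. Call a plain neighbor $s$ of $g$ a *witness* if $s\in T$, $s$ sees $v$ through $g$, and $(s,v)\notin F$. Events 6 and 7 do not occur, so by (S2) and (3) the number of witnesses is at least
$$\frac D{50}-2Jh^2-1-\frac D{200}\ge\frac D{100}.$$
For each witness, $d(s,v)=d(y,v)$, because both $s$ and $y$ see $v$ through $g$. Neither entry is in $F$. Also $X_s\ge X_y$, because $s\in T$ and $y\notin T$. Equation (1) therefore gives $H_{sv}\ge H_{yv}$.

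Write $s\sim g$ for plain neighbors, and let $A(s,g)$ be the set of outputs that $s$ sees through $g$. Averaging over witnesses and summing over $v$ yields
$$H(y,Z(z,y))\le\frac{100}D\sum_{g\in Q}\ \sum_{s\sim g}H(s,A(s,g)).$$
For fixed $s$, the sets $A(s,g)$ with $g\sim s$ are disjoint by (S1). Taking expectations,
$$\mathbb E\,H(y,Z(z,y))\le\frac{100}D\cdot\frac{h^2+1}N\sum_{s\in V}\sum_{g\sim s}H(s,A(s,g))\le\frac{100(h^2+1)}D. \tag{10}$$

*Step 4: Privacy.* We have $d(z,y)\le1-\ell$ and
$$e^{c\epsilon(1-\ell)}=(4D/\ell)^{1-\theta}\le4D^{1-\theta}/\ell.$$
Apply $(c\epsilon,0.01)$-mDP to the inputs $z,y$ and the set $Z(z,y)$, and take expectations. By (9), (10) and (4),
$$0.6\le\frac{400(h^2+1)}{\ell D^\theta}+0.01<0.51 .$$
This contradiction proves the proposition. ∎

**Proof of Theorem 3.** Put $J=40r$. If $r_0(c)$ is large enough, there is a prime $p\equiv1\pmod4$ such that $D=p+1$ satisfies
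$$\max\{J^3,D_0(c)\}\le D\le r^4.$$
Let $\gamma=1/(320C_1)$ and $k=\lfloor\ln n/(C_1\ln D)\rfloor$. Since $r\le n^\gamma$, we have $k\ge1$, and hence $k\ge\ln n/(8C_1\ln r)$. By (6), $ND^2\le n$, so the space of Section 4.1 exists.

Let $H$ be radial outside $F$, with $|F|\le nr$. Represent each vertex by the copy whose row has the fewest entries in $F$. By (5),
$$|F_V|\le nr/b\le2rN=JN/20.$$
Proposition 2 and Lemma 3 now give
$$\frac{\mathcal L(H)}{\mathrm{OPT}(\epsilon)}\ge\frac k{40\ell}\ge\frac{\gamma}{c-1}\cdot\frac{\ln n}{\ln r}. \qquad∎$$

**Proof of Theorem 4.** Take $J=1$, and fix $D=p+1\ge D_0(c)$ with $p\equiv1\pmod4$ prime. Let
$$k=\left\lfloor\frac{\ln\bigl(n/(2r+2)\bigr)}{C_1\ln D}\right\rfloor .$$
If $n/r$ is large enough in terms of $c$, then $k\ge1$ and $k=\Omega(\ln(n/r))$, with a constant depending only on $c$. By (6), $ND^2\le n/(2r+2)$. So the space exists, and (5) gives $b\ge r+1$.

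The $r$ nearest neighbors of any copy are therefore copies of the same vertex. Hence $F_V$ is empty. Proposition 2 and Lemma 3 give a ratio of at least $k/(40\ell)$. ∎

**Proof of Theorem 1.** The upper bound is Theorem 2. For the lower bound, every $r$-hybrid mechanism is $r$-radial, so Theorem 3 covers $r_0(c)\le r\le n^\gamma$. Since $\rho_c(n,r)$ is nonincreasing in $r$, it also covers $r<r_0(c)\le n^\gamma$, with a constant depending on $c$.

In the remaining cases, either $r>n^\gamma$ or $n<r_0(c)^{1/\gamma}$. Then $\ln n/\ln(r+1)$ is bounded in terms of $c$, and it suffices to show that $\rho_c(n,r)\ge1$.

Consider the space in which all nonzero distances equal 1. An $\epsilon$-mDP mechanism with loss $L$ has diagonal entries at least $1-L$. Summing any row gives
$$(1-L)\bigl(1+(n-1)e^{-\epsilon}\bigr)\le1,$$
and randomized response attains equality. Thus $\mathrm{OPT}(\epsilon)=(n-1)/(n-1+e^\epsilon)$. As $\epsilon\to0$, the quotient $\mathrm{OPT}(c\epsilon)/\mathrm{OPT}(\epsilon)$ tends to 1. ∎
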